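# The Reversible Gromov-Monge Sampler Can Compete with All Measurable Maps at a Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible Gromov-Monge (RGM) sampler of Hur, Guo and Liang learns a forward and a backward map between distributions on $\mathbb R^p$ and $\mathbb R^q$ by minimizing an empirical distortion with kernel penalties. Their rate of convergence compares the learned pair with the best pair in a prescribed class, and it grows with the pseudo-dimension of that class. We show that a post-processing step removes the dependence on the class. From $n$ samples of each distribution, it produces maps whose population objective is within $O\big(\sqrt{(pq+(p+q)\log n)/n}\big)$ of the infimum over all measurable maps with values in fixed bounded sets. Nothing is assumed about the distributions or the regularity of optimal maps. A lower bound shows that this rate is minimax optimal for $pq\le n\le 2^{\min(p,q)}$, and optimal up to a factor $\sqrt{\log n}$ for larger $n$. For non-atomic distributions on compact sets, the same sampler recovers optimal Gromov-Wasserstein couplings in the limit.

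***Keywords—*** Gromov-Wasserstein distance, transform sampling, maximum mean discrepancy, minimax rates, chaining

## 1 Introduction

A transform sampler produces draws from a target distribution $\nu$ by applying a map $F$ to draws from a simpler distribution $\mu$. Many maps can do this, so a criterion is needed to select one. When $\mu$ and $\nu$ live on different spaces $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$, a natural criterion asks $F$ to preserve pairwise costs as well as possible.

Hur, Guo and Liang [15] made this idea into a statistical procedure, the reversible Gromov-Monge (RGM) sampler. It learns $F$ together with a backward map $B$. The objective $C(\mu,\nu,F,B)$ adds to the distortion three maximum mean discrepancy (MMD) penalties that tie the maps together. Their main guarantee for the sampler [15, Theorem 4] concerns the minimizer $(\widehat F,\widehat B)$ of the empirical objective over a class $\mathcal F\times\mathcal B$. With $m$ samples from $\mu$ and $n$ from $\nu$, it states that with probability $1-\delta$ the excess

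$$
C(\mu,\nu,\widehat F,\widehat B)-\inf_{\mathcal F\times\mathcal B}C(\mu,\nu,\cdot,\cdot)\quad\text{is at most of order}\quad\sqrt{\frac{\mathsf P\log(m\vee n)+\log(1/\delta)}{m\wedge n}}. \tag{1.1}
$$

Here $\mathsf P$ is the sum of the pseudo-dimensions of the coordinate classes of $\mathcal F$ and $\mathcal B$.

This bound leaves the approximation error of the class uncontrolled, and good maps need not be regular. For example, if $p<q$ and $\nu$ has a density, no Lipschitz map transports $\mu$ to $\nu$. Enlarging the class increases $\mathsf P$, and for the class of all measurable maps (1.1) is vacuous. One might therefore expect a trade-off between approximation and estimation, ending in a nonparametric rate. We show that this trade-off can be avoided.

**Main contributions.** We keep the boundedness and Lipschitz assumptions of [15] and prove the following.

- Any pair of maps fitted to part of the data can be converted into a pair whose population objective exceeds the original *training* objective by at most a parametric term. This replaces (1.1) by a bound with no pseudo-dimension, valid against all measurable maps (Theorem 1). For ranges of fixed radius, the new bound is of no larger order than (1.1) is for affine maps.
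- No estimator can improve on the order $\sqrt{pq/n}$ in the worst case when $m=n\ge pq$. For $p=q$, this holds for every choice of kernels and penalty weights (Theorem 2).
- The equality of the RGM and Gromov-Wasserstein distances [15, Theorem 3] has a finite-sample counterpart. Under its hypotheses, the learned maps attain the Gromov-Wasserstein value up to the same parametric term (Corollary 1).

**Organization.** After a review of related work, Section 2 recalls the distances and the objective. Section 3 describes the estimator and states the results, and Section 4 discusses their limits. All proofs are in the supplementary material.

### 1.1 Related Literature

The Gromov-Wasserstein distance is due to Mémoli [18]. Its equality with the Gromov-Monge distance for non-atomic measures holds also for unbounded costs [19]. Besides [15], the closest statistical work is that of Zhang, Mroueh, Goldfeld and Sriperumbudur [23]. They study another two-map objective with MMD penalties, again over restricted function classes.

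For squared Euclidean costs, the plug-in estimator of the Gromov-Wasserstein value converges at a rate that deteriorates with the dimension, and entropic regularization restores the parametric rate [14, 22]. Manupriya, Nath and Jawanpuria [17] obtain a parametric rate for the value of optimal transport with MMD penalties on both marginals. In their convex problem, $\mu$ and $\nu$ enter only through kernel mean embeddings. In the RGM problem each map keeps one marginal exact, the objective is not jointly convex, and the maps must be defined at unseen points.

Without penalties and with finite ranges, the RGM problem is a free game in the sense of Aaronson, Impagliazzo and Moshkovitz [1]. Subsampling theorems estimate the values of such games and of dense constraint satisfaction problems [1, 2]. The optimal dependence on the accuracy for fixed alphabets was found recently [7, 8]. We borrow from [1] the idea of extending a solution on a sample by two successive best responses. The MMD penalties couple the values of a map at different points, so a best response can no longer be computed pointwise. We use a stochastic Frank-Wolfe iteration related to kernel herding [6], followed by a purification step in the spirit of [11].

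Our main technical result bounds the Rademacher complexity of minima of linear functions. Covering arguments for such classes lose multiplicative logarithms of the sample size [4, 21]. Our proof combines three known ideas: chaining of mutual information [3], decomposition of a measure into concentrated pieces at small entropy cost [5, 12], and the information-theoretic analysis of posterior sampling [20].

## 2 Background

We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. From now on, $\precsim$ and $O(\cdot)$ hide only universal constants. Entropy $H$ and mutual information $I$ use natural logarithms. All sets, maps and measures are Borel. Ties in a finite minimization are broken by a fixed order.

### 2.1 Gromov-Wasserstein and Reversible Gromov-Monge Distances

Let $\mu$ and $\nu$ be probability measures on $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$, with costs $c_{\mathcal X}\colon\mathcal X^2\to\mathbb R$ and $c_{\mathcal Y}\colon\mathcal Y^2\to\mathbb R$. For probability measures $\alpha,\beta$ on $\mathcal X\times\mathcal Y$, put

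$$
Q(\alpha,\beta)=\iint\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2\,d\alpha(x,y)\,d\beta(x',y').
$$

Then $\mathrm{GW}(\mu,\nu)^2$ is the infimum of $Q(\gamma,\gamma)$ over couplings $\gamma$ of $\mu$ and $\nu$.

Maps $F\colon\mathcal X\to\mathcal Y$ and $B\colon\mathcal Y\to\mathcal X$ induce the measures $\alpha_F=(\mathrm{Id},F)_\#\mu$ and $\beta_B=(B,\mathrm{Id})_\#\nu$. Their distortion is

$$
Q(\alpha_F,\beta_B)=\iint\big(c_{\mathcal X}(x,B(y))-c_{\mathcal Y}(F(x),y)\big)^2\,d\mu(x)\,d\nu(y).
$$

Its infimum under the binding constraint $\alpha_F=\beta_B$ is $\mathrm{RGM}(\mu,\nu)^2$. By [15, Theorem 3], $\mathrm{RGM}=\mathrm{GW}$ when the spaces are closed, the costs are bounded, and the measures are non-atomic with full support.

### 2.2 The RGM Objective

For a positive semidefinite kernel $K$, let $\mathrm{MMD}_K(\alpha,\beta)$ be the norm of $\int K(z,\cdot)\,d(\alpha-\beta)(z)$ in the reproducing kernel Hilbert space. Given kernels $K_{\mathcal X},K_{\mathcal Y}$ and weights $\lambda_1,\lambda_2,\lambda_3\ge0$, the objective of [15] is

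$$
\begin{aligned}
C(\mu,\nu,F,B)={}&Q(\alpha_F,\beta_B)+\lambda_1\mathrm{MMD}^2_{K_{\mathcal X}\otimes K_{\mathcal Y}}(\alpha_F,\beta_B)\\
&+\lambda_2\mathrm{MMD}^2_{K_{\mathcal X}}(\mu,B_\#\nu)+\lambda_3\mathrm{MMD}^2_{K_{\mathcal Y}}(F_\#\mu,\nu).
\end{aligned}
$$

We put $\Lambda=1+\lambda_1+\lambda_2+\lambda_3$. The costs, kernels and weights are known. The measures are observed through independent i.i.d. samples of sizes $m$ and $n$.

## 3 Summary of Results

We first construct the sampler. We then state its rate, the lower bound, and the consequence for the Gromov-Wasserstein problem.

### 3.1 Transform Sampling without a Function Class

**Assumption 1.** For some $L\ge1$, both costs and both kernels are bounded by $L$ in absolute value. For all $x,y$, the functions $c_{\mathcal X}(x,\cdot)$, $c_{\mathcal Y}(\cdot,y)$, $K_{\mathcal X}(x,\cdot)$ and $K_{\mathcal Y}(y,\cdot)$ are $L$-Lipschitz.

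**Assumption 2.** We are given nonempty sets $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$ that lie in balls of radii $R_{\mathcal X}$ and $R_{\mathcal Y}$. A pair $(F,B)$ is *admissible* if $F$ takes values in $\mathcal Y_0$ and $B$ takes values in $\mathcal X_0$.

These are the boundedness and Lipschitz hypotheses behind (1.1). The further hypothesis of [15], that the classes contain certain constant and separating maps, is not needed. Define

$$
d_{\mathcal X}=p\log(4+2R_{\mathcal X}),\qquad d_{\mathcal Y}=q\log(4+2R_{\mathcal Y}),\qquad C^\star=\inf_{(F,B)\text{ admissible}}C(\mu,\nu,F,B).
$$

**Normalization.** Put $J=C/(4L^2\Lambda)$ and

$$
\ell(x,a;y,b)=\frac{(c_{\mathcal X}(x,b)-c_{\mathcal Y}(a,y))^2}{4L^2\Lambda},
$$

$$
\phi(x,y)=\frac{\big(\sqrt{\lambda_1}K_{\mathcal X}(x,\cdot)\otimes K_{\mathcal Y}(y,\cdot),\ \sqrt{\lambda_2}K_{\mathcal X}(x,\cdot),\ \sqrt{\lambda_3}K_{\mathcal Y}(y,\cdot)\big)}{2L\sqrt\Lambda}.
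$$

The map $\phi$ takes values in a separable Hilbert space $\mathcal H$, and

$$
J(\mu,\nu,F,B)=\iint\ell(x,F(x);y,B(y))\,d\mu\,d\nu+\Big\|\int\phi(x,F(x))\,d\mu-\int\phi(B(y),y)\,d\nu\Big\|^2. \tag{3.1}
$$

By Assumption 1, $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in $a$ and in $b$. Both kernels satisfy $\|K(z,\cdot)-K(z',\cdot)\|^2\le2L\|z-z'\|$, so

$$
\|\phi\|\le1,\qquad\|\phi(x,a)-\phi(x,a')\|^2\le\|a-a'\|,\qquad\|\phi(b,y)-\phi(b',y)\|^2\le\|b-b'\|. \tag{3.2}
$$

In particular, $0\le J\le5$.

Let $m,n\ge8$ and $N=\lfloor(m\wedge n)/4\rfloor$. Take four disjoint batches of size $N$ from each sample, with empirical measures $\widehat\mu_1,\dots,\widehat\mu_4$ and $\widehat\nu_1,\dots,\widehat\nu_4$. Fix finite $(1/N)$-nets $\mathsf A\subset\mathcal Y_0$ and $\mathsf B\subset\mathcal X_0$. By (3.1) and (3.2), rounding an admissible pair to these nets changes $J$ by at most $10/\sqrt N$, whatever the two measures are.

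**The response step.** The input is a probability measure $\rho$ on $\mathcal Y$, a map $B\colon\mathcal Y\to\mathsf B$, and a starting map $F^0\colon\mathcal X\to\mathsf A$. For $w\in\mathcal H$, put

$$
z=\int\phi(B(y),y)\,d\rho(y),\qquad f_{B,w}(x,a)=\int\ell(x,a;y,B(y))\,d\rho(y)+2\langle w,\phi(x,a)\rangle. \tag{3.3}
$$

The step uses the first three batches from $\mu$.

1. *Local search.* Starting from $F^0$, change the value at one point of the first batch at a time, as long as this strictly decreases $J(\widehat\mu_1,\rho,\cdot,B)$. Call the result $F^\circ$, and put $w^\circ=\int\phi(x,F^\circ(x))\,d\widehat\mu_1-z$. Off the first batch, redefine $F^\circ(x)=\arg\min_{a\in\mathsf A}f_{B,w^\circ}(x,a)$.

2. *Candidates.* For every integer $1\le k\le N/2$, cut the second batch into $\lfloor N/(2k)\rfloor$ blocks of size $2k$. Each block gives one candidate, as follows. Let $S$ be the set of its first $k$ points, and let $x_1',\dots,x_k'$ be the others. Define
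$$
F_w(x)=\begin{cases}F^\circ(x),&x\in S,\\ \arg\min_{a\in\mathsf A}f_{B,w}(x,a),&x\notin S.\end{cases}
$$
With $w_0=w^\circ$ and $\gamma_t=2/(t+1)$, compute for $t=1,\dots,k$
$$
F_t=F_{w_{t-1}},\qquad w_t=(1-\gamma_t)w_{t-1}+\gamma_t\big(\phi(x_t',F_t(x_t'))-z\big). \tag{3.4}
$$
In the lexicographic order, $S$ cuts $\mathcal X\setminus S$ into at most $k+1$ intervals, called cells. Independently for each cell, draw an index $t$ with probability $\omega_t=2t/(k(k+1))$ and use $F_t$ on that cell. On $S$, use $F^\circ$.

3. *Selection.* Return the candidate that minimizes $J(\widehat\mu_3,\rho,\cdot,B)$.

Exchanging the two spaces gives a response step that returns a backward map.

**The sampler.** Let $(F^0,B^0)$ be any admissible pair computed from the two first batches, and round it to the nets. Let $\widehat F$ be the response to $(\widehat\nu_1,B^0)$ started from $F^0$. Then let $\widehat B$ be the response to $(\widehat\mu_4,\widehat F)$ started from $B^0$. The procedure is randomized, but its output is an ordinary admissible pair of Borel maps.

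### 3.2 Statistical Rate of Convergence

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\mu,\nu$ be arbitrary, let $\delta\in(0,1)$, and put*

$$
\mathcal M=L^2\Lambda\sqrt{\frac{d_{\mathcal X}d_{\mathcal Y}+(d_{\mathcal X}+d_{\mathcal Y})\log(m\wedge n)+\log(1/\delta)}{m\wedge n}}.
$$

*(i) With probability at least $1-\delta$,*

$$
C(\mu,\nu,\widehat F,\widehat B)-C(\widehat\mu_1,\widehat\nu_1,F^0,B^0)\precsim\mathcal M.
$$

*(ii) Let $\mathcal F\times\mathcal B$ be any class of admissible pairs. Suppose $(F^0,B^0)$ minimizes $C(\widehat\mu_1,\widehat\nu_1,\cdot,\cdot)$ over this class to within $N^{-1/2}$. Then with probability at least $1-\delta$,*

$$
C(\mu,\nu,\widehat F,\widehat B)-\inf_{(F,B)\in\mathcal F\times\mathcal B}C(\mu,\nu,F,B)\precsim\mathcal M.
$$

*In particular, for the class of all admissible pairs, $C(\mu,\nu,\widehat F,\widehat B)-C^\star\precsim\mathcal M$.*

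**Remark.** Affine maps already have $\mathsf P$ of order $pq$. For fixed $L$, $\Lambda$ and radii, $\mathcal M$ is of no larger order than (1.1) whenever $\mathsf P\ge pq$, and it stays the same when $\mathsf P=\infty$. If each coordinate of the maps is bounded by $b$, as in [15], one takes $R_{\mathcal X}=b\sqrt p$ and $R_{\mathcal Y}=b\sqrt q$. This costs only logarithms of the dimensions.

**Remark.** Some post-processing is necessary, since an empirical minimizer over all maps is arbitrary away from the sample. Part (i) needs no optimality of $(F^0,B^0)$. It applies, for instance, to overparametrized networks trained by any method.

The proof is in Section A.

### 3.3 Minimax Lower Bound

In the next result, $\mathcal X_0=\mathcal X$ and $\mathcal Y_0=\mathcal Y$. An estimator is any rule, possibly randomized, that returns a pair of maps from the two samples.

**Theorem 2.** *There are universal constants $c,R_0>0$ such that the following holds for all $p,q,m,n\ge1$.*

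*(a) There exist compact sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ in balls of radius $R_0$, costs satisfying Assumption 1 with $L=1$, and a finite family of pairs $(\mu,\nu)$ with positive densities on these sets, with the following property. For all kernels, all weights and every estimator $(\widetilde F,\widetilde B)$, some pair in the family satisfies*

$$
\mathbb P\left(C(\mu,\nu,\widetilde F,\widetilde B)-C^\star\ge c\min\Big\{1,\frac{p\wedge q}{\sqrt{m\wedge n}}\Big\}\right)\ge\frac12.
$$

*(b) Suppose that $m\le n$ and $q\le2^p$, or that $n\le m$ and $p\le2^q$. Then the same holds with $\sqrt{pq}$ in place of $p\wedge q$, provided the kernels are Gaussian with bandwidth sufficiently large in terms of $m$, $n$ and $\Lambda$.*

When $m=n$, one of the two conditions in (b) always holds. Consider the worst case over problems satisfying Assumptions 1 and 2 with $L=1$, radii $R_0$ and fixed weights. For $pq\le n\le2^{p\wedge q}$, we have $(p+q)\log n\le2pq$, so the minimax excess has order exactly $\sqrt{pq/n}$. For all $n\ge pq$, the two bounds differ by at most a factor of order $\sqrt{1+\log n/(p\wedge q)}$. The proof is in Section B.

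### 3.4 Recovering Gromov-Wasserstein Couplings

**Corollary 1.** *Suppose Assumption 1 holds, $\mathcal X=\mathcal X_0$ and $\mathcal Y=\mathcal Y_0$ are compact, and $\mu,\nu$ are non-atomic with full support. Run the sampler of Theorem 1(ii) over all admissible pairs. Then with probability at least $1-\delta$,*

$$
C(\mu,\nu,\widehat F,\widehat B)\le\mathrm{GW}(\mu,\nu)^2+O(\mathcal M).
$$

*Suppose also that the costs are continuous and that $\mathrm{MMD}_{K_{\mathcal X}\otimes K_{\mathcal Y}}$ is a metric. Let $m=n\to\infty$ and $\lambda_1=\lambda_2=\lambda_3=n^{1/4}$. Then, almost surely, every weak limit point of $(\mathrm{Id},\widehat F)_\#\mu$ is an optimal Gromov-Wasserstein coupling. In particular, $\widehat F_\#\mu\to\nu$ weakly.*

If the two spaces are isomorphic, then $\mathrm{GW}=0$. In that case the distortion and each penalty are $O(\mathcal M)$, however irregular the isomorphism is.

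## 4 Discussions

We have shown that the statistical difficulty of the RGM objective is controlled by the dimensions of the two ranges, with no restriction on the complexity of the maps. Two matters are left open.

**Sharpness.** We do not know whether the term $(d_{\mathcal X}+d_{\mathcal Y})\log(m\wedge n)$ is necessary. It matters only when the sample size is more than exponential in the smaller dimension. For $p\ne q$, the lower bound $\sqrt{pq/n}$ uses wide kernels, and for arbitrary kernels we prove only $(p\wedge q)/\sqrt n$. We have not optimized the dependence on $\Lambda$.

**Optimization.** The results are statistical. Like (1.1), Theorem 1(ii) presumes that a non-convex empirical problem has been solved. The response step also minimizes over nets whose size is exponential in the dimension. Efficient versions for structured costs would be of interest.

---

# SUPPLEMENTARY MATERIAL

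- Section A derives Theorem 1 and Corollary 1 from three propositions.
- Section B proves Theorem 2.
- Section C proves the statements of Section A and lists the standard facts we use.

## A Statistical Theory

In Sections A and C, forward maps take values in $\mathsf A$ and backward maps in $\mathsf B$. Every statement also holds with the two spaces exchanged.

### A.1 Concentration Inequalities

When one map is fixed, the objective concentrates uniformly in the other.

**Proposition 1.** *Fix $F$ and a probability measure $\rho$ on $\mathcal Y$. Let $\widehat\mu$ be the empirical measure of $N$ samples from $\mu$. For $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$
\sup_B|J(\widehat\mu,\rho,F,B)-J(\mu,\rho,F,B)|\precsim\sqrt{(d_{\mathcal X}+\tau)/N}.
$$

### A.2 Uniform Deviations

No such bound holds uniformly in $F$. What we can control uniformly is the *value* of a best response. Fix $\rho$, let $\Theta$ be the set of pairs $\theta=(B,w)$ with $\|w\|\le2$, and put

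$$
h_\theta(x)=\min_{a\in\mathsf A}f_\theta(x,a),\qquad\text{so that }|h_\theta|\le5.
$$

Suprema over $\Theta$ are measurable. Indeed, we may restrict $w$ to a countable dense set, and $B$ to maps measurable with respect to a countable algebra generating the Borel sets.

**Proposition 2.** *For any $x_1,\dots,x_N\in\mathcal X$ and independent uniform signs $\epsilon_1,\dots,\epsilon_N$,*

$$
\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^N\epsilon_ih_\theta(x_i)\precsim\sqrt{Nd_{\mathcal X}(d_{\mathcal Y}+\log N)}.
$$

### A.3 From Values to Maps

Write $\zeta=\mu-\widehat\mu_1$. For a finite set $S$, define

$$
\Xi(S)=\sup_{\theta\in\Theta}\int_{\mathcal X\setminus S}h_\theta\,d\zeta+\sup_{\theta\in\Theta}\int_Sh_\theta\,d\zeta+\Big(\sum_{x\in S}|\zeta\{x\}|\Big)^2+4\max_{x\in S}|\zeta\{x\}|.
$$

The last three terms account for atoms of $\mu$. Let $\Xi_k$ be the mean of $\Xi(S)$ when $S$ consists of $k$ fresh samples from $\mu$. It depends on $\widehat\mu_1$ and $\rho$, but not on $B$ or $F^0$.

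**Lemma 1.** *Fix $\rho$, $B$, $F^0$ and the first batch. The candidate $F$ built from a block of size $2k$ satisfies*

$$
\mathbb E\,J(\mu,\rho,F,B)\le J(\widehat\mu_1,\rho,F^0,B)+\Xi_k+32/k.
$$

**Proposition 3.** *Suppose $\rho$ is independent of the first batch from $\mu$. Suppose also that $(\rho,B,F^0,\widehat\mu_1)$ is independent of the second and third batches. For $\tau\ge1$, with probability at least $1-3e^{-\tau}$, the output $\widehat F$ of the response step satisfies*

$$
J(\mu,\rho,\widehat F,B)-J(\widehat\mu_1,\rho,F^0,B)\precsim\sqrt{\frac{d_{\mathcal X}(d_{\mathcal Y}+\log N)+\tau}{N}}.
$$

Note that $B$ and $F^0$ may depend on the first batch in any way.

**Proof of Theorem 1.** Put $\tau=\log(10/\delta)$ and $\varepsilon=\mathcal M/(L^2\Lambda)$. Rounding costs $O(\varepsilon)$, so we work with the rounded $(F^0,B^0)$. The map $\widehat F$ is independent of $\widehat\mu_4$ and of the second and third batches from $\nu$. Hence, with probability at least $1-8e^{-\tau}$,

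$$
\begin{aligned}
J(\mu,\nu,\widehat F,\widehat B)&\le J(\widehat\mu_4,\nu,\widehat F,\widehat B)+O(\varepsilon)&&\text{(Proposition 1, }\rho=\nu)\\
&\le J(\widehat\mu_4,\widehat\nu_1,\widehat F,B^0)+O(\varepsilon)&&\text{(Proposition 3, spaces exchanged)}\\
&\le J(\mu,\widehat\nu_1,\widehat F,B^0)+O(\varepsilon)&&\text{(Proposition 1, }\rho=\widehat\nu_1)\\
&\le J(\widehat\mu_1,\widehat\nu_1,F^0,B^0)+O(\varepsilon)&&\text{(Proposition 3).}
\end{aligned}
$$

Multiplying by $4L^2\Lambda$ proves (i).

For (ii), fix a pair $(F,B)$ in the class whose population objective is within $N^{-1/2}$ of the infimum. Round it and apply Proposition 1 once on each space. With probability at least $1-2e^{-\tau}$, this gives

$$
J(\widehat\mu_1,\widehat\nu_1,F,B)\le J(\mu,\nu,F,B)+O(\varepsilon).
$$

Now combine (i) with the near-optimality of $(F^0,B^0)$. ∎

**Proof of Corollary 1.** The penalties vanish under the binding constraint, so $C^\star\le\mathrm{RGM}^2=\mathrm{GW}^2$. This gives the first claim.

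For the second, take $\delta=n^{-2}$. Then $\mathcal M\to0$, and the Borel-Cantelli lemma gives $\limsup C(\mu,\nu,\widehat F,\widehat B)\le\mathrm{GW}^2$ almost surely. Suppose $\alpha_{\widehat F}\to\alpha$ along a subsequence. By compactness, we may assume $\beta_{\widehat B}\to\beta$. Since $\lambda_1\to\infty$ and the kernel is continuous, the MMD between $\alpha$ and $\beta$ is zero, so $\alpha=\beta$. The first marginal of $\alpha$ is $\mu$ and the second marginal of $\beta$ is $\nu$, so $\alpha$ is a coupling. Continuity of the costs gives

$$
Q(\alpha,\alpha)=\lim Q(\alpha_{\widehat F},\beta_{\widehat B})\le\mathrm{GW}^2.\qquad\blacksquare
$$

## B Proof of the Lower Bound

We hide a binary matrix in $\mu$ in such a way that every nearly optimal backward map reveals it. By symmetry, assume $m\le n$, and in case (b) assume $q\le2^p$. Put $r=k=3(p\wedge q)$ in case (a), and $(r,k)=(3p,3q)$ in case (b). In both cases,

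$$
\kappa:=\lceil\log_2(8k)\rceil\le(p\wedge q)+5.
$$

### B.1 Construction

There is a map $v\colon\mathbb F_2^\kappa\to\mathbb F_2^k$ such that each nonzero $a_1\in\mathbb F_2^k$ satisfies $a_1\cdot v(j)=1$ for at least a quarter of all $j$. Indeed, by Hoeffding's inequality, a uniformly random map fails with probability at most $2^k\exp(-2^\kappa/8)<1$.

Let $U=\mathbb F_2^r\times\mathbb F_2^\kappa$ and $V=\mathbb F_2^k\times\mathbb F_2^\kappa$. For $A\in\mathbb F_2^{k\times r}$, define $s\colon V\to\{\pm1\}$, a linear map $M_A\colon U\to V$, and $s_A\colon U\to\{\pm1\}$ by

$$
s(a_1,j)=(-1)^{a_1\cdot v(j)},\qquad M_A(u,j)=(Au,j),\qquad s_A=s\circ M_A.
$$

If $A\ne A'$, then $(A-A')u\ne0$ for at least half of all $u$. Therefore

$$
s_A(t)\ne s_{A'}(t)\quad\text{for at least one eighth of all }t\in U. \tag{B.1}
$$

Let $\mathcal X$ be a union of closed unit balls labelled by $(t,b,\sigma)\in U\times U\times\{\pm1\}$. Let $\mathcal Y$ be a union of closed unit balls labelled by $(a,z)\in V\times V$. The numbers of labels are at most $2^{19p}$ and $2^{19q}$. By a volume argument, the centers can be placed at mutual distance at least $4$ inside balls of radius $2^{21}$. We take $R_0=2^{21}+1$.

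Define the costs through the labels:

$$
c_{\mathcal X}\big((t,b,\sigma),(t',b',\sigma')\big)=\sigma(-1)^{t\cdot b'},\qquad c_{\mathcal Y}\big((a,z),(a',z')\big)=s(a)(-1)^{a\cdot z'}.
$$

Distinct balls are at distance at least $2$, so the costs are $1$-Lipschitz in each argument.

Put $\eta=\min\{1/2,\sqrt{rk/(10m)}\}$. Let $\nu$ be uniform on $\mathcal Y$. Let $\mu_A$ have density $1+\eta\sigma s_A(t)$ with respect to the uniform distribution on $\mathcal X$. The matrix $A$ ranges over the invertible matrices in case (a), and over all matrices in case (b). In either case there are at least $2^{rk-2}$ of them.

### B.2 The Optimal Value

Fix a nonzero $e\in V$. Consider maps $F,B$ with the following two properties.

- If $y$ has label $(a,z)$, then the $b$-label of $B(y)$ is $M_A^\top z$.
- If $x$ has label $(t,b,\sigma)$, then the $a$-label of $F(x)$ is $M_At+e\,\mathbf 1\{\sigma\ne s_A(t)\}$.

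Then $c_{\mathcal X}(x,B(y))=\sigma(-1)^{(M_At)\cdot z}$. The squared distortion, averaged over $y$, is $0$ when $\sigma=s_A(t)$. Otherwise it is $2$, by orthogonality of characters. The second case has probability $(1-\eta)/2$, so the distortion is $1-\eta$.

In case (a), such maps can be chosen to satisfy the binding constraint. Consider the map of labels

$$
(t,b,\sigma)\mapsto\big(M_At+e\,\mathbf 1\{\sigma\ne s_A(t)\},\ (M_A^\top)^{-1}b\big).
$$

Under $\mu_A$, the variables $t$, $b$ and $\mathbf 1\{\sigma\ne s_A(t)\}$ are independent, and the first two are uniform. Hence the image label is uniform. Each ball of $\mathcal Y$ thus has the same mass as the union of the balls of $\mathcal X$ sent to it. By Lemma 2(v), there is a measure-preserving Borel bijection between these two sets. Gluing the bijections gives $F$. The pair $(F,F^{-1})$ has both properties above, and all its penalties vanish.

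In case (b), Gaussian kernels tend to $1$ uniformly on balls of radius $R_0$ as the bandwidth grows. For large bandwidth, the total penalty is therefore at most $\eta/16$ for all maps. In both cases,

$$
C^\star\le1-\eta+\eta/16. \tag{B.2}
$$

### B.3 Reduction to Testing

Let $B$ be any backward map. Put $g_t(y)=(-1)^{t\cdot b}$, where $b$ is the $b$-label of $B(y)$. Put $\chi_a(y)=s(a)(-1)^{a\cdot z}$, where $z$ is the $z$-label of $y$. Define

$$
L_B(t,\sigma)=\min_{a\in V}\int(\sigma g_t-\chi_a)^2\,d\nu\ge0.
$$

For $a\ne a'$, the functions $\chi_a$ and $\chi_{a'}$ agree on half of the mass. So $\int|\chi_a-\chi_{a'}|\,d\nu\le1$ for all $a,a'$, and

$$
L_B(t,1)+L_B(t,-1)=\min_{a,a'}\Big\{4-2\int g_t(\chi_a-\chi_{a'})\,d\nu\Big\}\ge2. \tag{B.3}
$$

Let $\mathcal E_A(B)=\eta\,\mathbb E_tL_B(t,s_A(t))$, with $t$ uniform on $U$. The penalties are nonnegative, so for every $F$,

$$
C(\mu_A,\nu,F,B)\ge\mathbb E_t\Big[\tfrac{1+\eta}2L_B(t,s_A(t))+\tfrac{1-\eta}2L_B(t,-s_A(t))\Big]\ge1-\eta+\mathcal E_A(B). \tag{B.4}
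$$

By (B.1) and (B.3), $\mathcal E_A(B)+\mathcal E_{A'}(B)\ge\eta/4$ whenever $A\ne A'$. Thus at most one matrix satisfies $\mathcal E_A(\widetilde B)<\eta/8$, and we use it as a guess for $A$.

Draw $A$ uniformly from the family. The relative entropy of $\mu_A$ from the uniform distribution is at most the chi-square divergence, which is $\eta^2$. Since $\nu$ does not depend on $A$, the samples carry information at most $m\eta^2\le rk/10$ about $A$. As $rk\ge9$, Fano's inequality shows that the guess fails with probability at least

$$
1-\frac{rk/10+\log2}{(rk-2)\log2}\ge\frac12.
$$

So for some $A$, we have $\mathcal E_A(\widetilde B)\ge\eta/8$ with probability at least $1/2$. On this event, (B.2) and (B.4) give an excess of at least $\eta/16$. This proves Theorem 2. ∎

## C Supporting Proofs of Section A

### C.1 Proofs in Section A

We begin by decomposing the ranges into scales. For $j\ge0$ and $a\in\mathsf A$, let $[a]_j$ be the nearest point to $a$ in a fixed maximal $4^{-j}$-separated subset of $\mathsf A$. This subset has at most $(1+2R_{\mathcal Y}4^j)^q\le e^{(j+1)d_{\mathcal Y}}$ points.

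Call $e_j(a)=([a]_j,[a]_{j-1})$ the *link* of $a$ at level $j$, and let $E_j$ be the set of links at that level. For a function $f$ on $\mathsf A$ and a link $e=(a,a')$, put $\Delta_ef=f(a)-f(a')$, with the convention $f([a]_{-1})=0$. Then

$$
f(a)=\sum_{j\ge0}\Delta_{e_j(a)}f,\qquad\log|E_j|\le2(j+1)d_{\mathcal Y},\qquad\sum_{j\ge0}2^{-j}\log|E_j|\le8d_{\mathcal Y}. \tag{C.1}
$$

The first sum has finitely many nonzero terms. For $j\ge1$, the endpoints of a link are within distance $5\cdot4^{-j}$. Define $e'_j(b)$ and $E'_j$ in the same way for $\mathsf B$, with $d_{\mathcal X}$ in place of $d_{\mathcal Y}$.

**Proof of Proposition 1.** By (3.1), the supremum is at most

$$
\int\max_{b\in\mathsf B}\Big|\int\ell(x,F(x);y,b)\,d(\widehat\mu-\mu)(x)\Big|\,d\rho(y)+4\Big\|\int\phi(x,F(x))\,d(\widehat\mu-\mu)(x)\Big\|.
$$

Expand $\ell$ along the links of $b$. The terms at level $j$ are bounded by $5\cdot4^{-j}$. By Lemma 2(ii), the first summand has mean

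$$
O\Big(\sum_j4^{-j}\sqrt{(j+1)d_{\mathcal X}/N}\Big)=O\big(\sqrt{d_{\mathcal X}/N}\big).
$$

The second summand has mean at most $4/\sqrt N$. Changing one sample changes their sum by at most $9/N$, so Lemma 2(i) completes the proof. ∎

**Proof of Proposition 2.** Let $\theta=(B,w)$ be an arbitrary function of $\epsilon=(\epsilon_1,\dots,\epsilon_N)$. It suffices to bound $\mathbb E\sum_i\epsilon_ih_\theta(x_i)$. We reveal information about $\epsilon$ in stages. All auxiliary random variables below take finitely many values and may use extra randomness.

*Step 1: a potential.* For a random variable $G$, define

$$
\Psi(G)=\sum_{j\ge0}2^{-j}\int H\big(e'_j(B(y))\mid G\big)\,d\rho(y)+\mathbb E\|w-\mathbb E[w\mid G]\|^2.
$$

By (C.1), $0\le\Psi\le8d_{\mathcal X}+4\le12d_{\mathcal X}$.

For $e\in E_j$, put $g(x,e)=2^j\Delta_ef_\theta(x,\cdot)$. For $e'\in E'_{j'}$, the bounds on $\ell$ give

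$$
|\Delta_e\Delta_{e'}\ell(x,\cdot;y,\cdot)|\le10\min(4^{-j},4^{-j'})\le10\cdot2^{-j-j'}.
$$

Expanding along the links of $B(y)$ and using (3.2), we obtain

$$
g(x,e)=\sum_{j'\ge0}2^{-j'}\int\Gamma_{x,e,j'}\big(y,e'_{j'}(B(y))\big)\,d\rho(y)+\langle w,v_{x,e}\rangle,
$$

where $\Gamma$ and $v$ are deterministic, $|\Gamma|\le10$ and $\|v\|\le5$.

Let $G,W$ be random variables. Let $T_j(y)$ be the $\ell^1$ distance between the conditional laws of $e'_j(B(y))$ given $(G,W)$ and given $G$. Simultaneously for all $x$ and all links $e$,

$$
\big|\mathbb E[g(x,e)\mid G,W]-\mathbb E[g(x,e)\mid G]\big|\le Z, \tag{C.2}
$$

where

$$
Z=10\sum_j2^{-j}\int T_j\,d\rho+5\big\|\mathbb E[w\mid G,W]-\mathbb E[w\mid G]\big\|.
$$

Pinsker's inequality gives $\mathbb ET_j(y)^2\le2I(e'_j(B(y));W\mid G)$. With the Cauchy-Schwarz inequality, this yields

$$
\mathbb EZ^2\le800\big(\Psi(G)-\Psi(G,W)\big). \tag{C.3}
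$$

*Step 2: the stages.* Let $M=\lceil\log_4N\rceil$, and let $G_{-1}$ be constant. For $s=0,\dots,M$, choose $G_s=(G_{s-1},W_s)$ to minimize

$$
\Psi(G_s)+4^{-s}I(\epsilon;G_s).
$$

A minimizer exists. The criterion is the mean of a continuous function of the conditional law of $\epsilon$, which ranges over a finite-dimensional simplex. Choosing $W_s$ amounts to writing each conditional law given $G_{s-1}$ as a finite mixture. The convex hull of the graph of that function is compact, so an optimal mixture exists.

Put $G_{M+1}=(G_M,\epsilon)$ and $I_s=I(\epsilon;G_s)$. Comparison with a constant $W_s$ gives, for $0\le s\le M$,

$$
4^{-s}(I_s-I_{s-1})\le\Psi(G_{s-1})-\Psi(G_s).
$$

Also $I_{M+1}\le N\le4^M$. Summing,

$$
\sum_{s=0}^{M+1}4^{-s}I_s\le\tfrac43\cdot12d_{\mathcal X}+\tfrac14\le17d_{\mathcal X}. \tag{C.4}
$$

Comparison with a further refinement gives, for $0\le s\le M$ and every $W$,

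$$
\Psi(G_s)-\Psi(G_s,W)\le4^{-s}I(\epsilon;W\mid G_s). \tag{C.5}
$$

*Step 3: the error at a random point of $\mathsf A$.* Fix $x$ and omit it from the notation. For deterministic $a$ and $e$, write

$$
f(a)=f_\theta(x,a),\qquad f_s(a)=\mathbb E[f(a)\mid G_s],\qquad g_s(e)=\mathbb E[g(e)\mid G_s].
$$

We claim that for $0\le s\le M$ and every random $\mathbf a\in\mathsf A$,

$$
\|f(\mathbf a)-f_s(\mathbf a)\|_2^2\precsim4^{-s}\Big(1+\sum_j2^{-j}I\big(\epsilon;e_j(\mathbf a)\mid G_s\big)\Big). \tag{C.6}
$$

Fix $j$, and put $\mathbf e=e_j(\mathbf a)$ and $r=g(\mathbf e)-g_s(\mathbf e)$. We may assume $\|r\|_2>0$. Let $\xi$ be an integer nearest to $r/\|r\|_2$. Then $\mathbb E|\xi|\le3/2$. Comparison with the law $2^{-|\cdot|}/3$ on $\mathbb Z$ gives $H(\xi)\le\log3+\frac32\log2<3$.

Take $W=(\mathbf e,\xi)$. The variable $\xi\|r\|_2$ is a function of $W$ and lies within $\|r\|_2/2$ of $r$. Hence

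$$
\big\|r-\mathbb E[r\mid G_s,W]\big\|_2\le\|r\|_2/2.
$$

Since $\mathbf e$ is a function of $W$, (C.2) with $G=G_s$ gives $|\mathbb E[r\mid G_s,W]|\le Z$. By (C.3) and (C.5),

$$
\|r\|_2^2\le4\,\mathbb EZ^2\precsim4^{-s}\big(3+I(\epsilon;\mathbf e\mid G_s)\big).
$$

The difference $f(\mathbf a)-f_s(\mathbf a)$ is the sum of these residuals over $j$ with weights $2^{-j}$. The Cauchy-Schwarz inequality now gives (C.6).

*Step 4: increments of the minimum.* Let $a^*$ be the minimizer of $f$, and let $\pi_s$ be its conditional law given $G_s$. Write $\langle\pi,f\rangle=\sum_a\pi(a)f(a)$. For $0\le s\le M$, define

$$
\kappa_s^2=1+\sum_j2^{-j}I\big(e_j(a^*);G_{s+1}\mid G_s\big).
$$

The chain rule and (C.1) give

$$
\sum_{s=0}^M\kappa_s^2\le M+1+8d_{\mathcal Y}. \tag{C.7}
$$

Given $(\epsilon,G_{s+1})$, draw $\mathbf a$ from $\pi_{s+1}$. Then $\mathbf a$ is independent of $\epsilon$ given $G_{s+1}$, and $(G_{s+1},\mathbf a)$ has the same law as $(G_{s+1},a^*)$. By data processing,

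$$
I(\epsilon;e_j(\mathbf a)\mid G_s)\le I(e_j(a^*);G_{s+1}\mid G_s).
$$

If instead $\mathbf a$ is drawn from $\pi_s$, the left side is zero. Apply (C.6) to both choices and take conditional expectations given $G_{s+1}$. The variables

$$
U_s=\langle\pi_{s+1},f_{s+1}-f_s\rangle,\qquad V_s=\langle\pi_s,f_{s+1}-f_s\rangle
$$

then satisfy $\|U_s\|_2+\|V_s\|_2\precsim2^{-s}\kappa_s$.

Let $h_s=\mathbb E[h_\theta(x)\mid G_s]$. Since $h_\theta$ is a minimum, $h_s\le f_s(a)$ for every $a$. Put $D_s=\langle\pi_s,f_s\rangle-h_s$. Then $D_{M+1}=0$. Since $\pi_s$ and $h_s$ are martingales,

$$
\mathbb E[D_{s+1}-U_s\mid G_s]=\mathbb E\big[\langle\pi_{s+1},f_s\rangle-h_{s+1}\mid G_s\big]=D_s.
$$

Backward induction gives $\|D_s\|_2\le\sum_{t=s}^M\|U_t\|_2$. Moreover,

$$
U_s-D_{s+1}=h_{s+1}-\langle\pi_{s+1},f_s\rangle\le h_{s+1}-h_s\le\langle\pi_s,f_{s+1}\rangle-h_s=V_s+D_s.
$$

Thus $2^s\|h_{s+1}-h_s\|_2\precsim\sum_{t=s}^M2^{s-t}\kappa_t$. Young's convolution inequality and (C.7) give, for every $x$,

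$$
\sum_{s=0}^M4^s\|h_{s+1}(x)-h_s(x)\|_2^2\precsim d_{\mathcal Y}+\log N. \tag{C.8}
$$

*Step 5: summation.* Write $h_\theta=h_0+\sum_{s=0}^M(h_{s+1}-h_s)$. In the expectation of each term, we may replace $\epsilon_i$ by its conditional mean given $G_0$ or $G_{s+1}$, respectively. By Lemma 2(iii), $\sum_i\|\mathbb E[\epsilon_i\mid G_s]\|_2^2\le2I_s$. The Cauchy-Schwarz inequality gives

$$
\mathbb E\sum_i\epsilon_ih_\theta(x_i)\le5\sqrt{2NI_0}+\Big(2\sum_{s=0}^M4^{-s}I_{s+1}\Big)^{1/2}\Big(\sum_{i=1}^N\sum_{s=0}^M4^s\|h_{s+1}(x_i)-h_s(x_i)\|_2^2\Big)^{1/2}.
$$

The proposition follows from (C.4) and (C.8). ∎

**Proof of Lemma 1.** Write $f_w=f_{B,w}$, $h_w=h_{B,w}$ and $J(\mu',F)=J(\mu',\rho,F,B)$. Put

$$
u(x,a)=\int\ell(x,a;y,B(y))\,d\rho(y).
$$

Until the end of Step 3, we condition on $S$.

*Step 1: a dual bound.* For a probability measure $\mu'$, define

$$
D_{\mu'}(w)=\int f_w(x,F_w(x))\,d\mu'-2\langle w,z\rangle-\|w\|^2.
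$$

Since $f_w(x,F_w(x))\le f_w(x,F^\circ(x))$, completing the square gives

$$
D_{\widehat\mu_1}(w)\le J(\widehat\mu_1,F^\circ)-\|w-w^\circ\|^2. \tag{C.9}
$$

Put $\mathrm{gap}(x)=f_{w^\circ}(x,F^\circ(x))-h_{w^\circ}(x)\ge0$. It vanishes off the first batch. At a point of that batch with mass $\alpha=\widehat\mu_1\{x\}$, switching to a minimizer of $f_{w^\circ}(x,\cdot)$ changes $J(\widehat\mu_1,\cdot)$ by at most $-\alpha\,\mathrm{gap}(x)+4\alpha^2$. Local optimality therefore gives $\mathrm{gap}(x)\le4\widehat\mu_1\{x\}$ for all $x$.

Now decompose

$$
\begin{aligned}
D_\mu(w)-D_{\widehat\mu_1}(w)={}&\int_{\mathcal X\setminus S}h_w\,d\zeta+\int_Sh_{w^\circ}\,d\zeta\\
&+\int_S\mathrm{gap}\,d\zeta+2\Big\langle w-w^\circ,\int_S\phi(x,F^\circ(x))\,d\zeta\Big\rangle.
\end{aligned}
$$

The third term is at most $4\max_{x\in S}|\zeta\{x\}|$. The fourth is at most $\|w-w^\circ\|^2+(\sum_{x\in S}|\zeta\{x\}|)^2$. Adding (C.9), we obtain

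$$
D^*:=\max_{\|w\|\le2}D_\mu(w)\le J(\widehat\mu_1,F^0)+\Xi(S). \tag{C.10}
$$

The maximum is attained at some $w^*$, because $D_\mu$ is concave and continuous and the ball is weakly compact.

*Step 2: the iteration.* Put $u_t=u(x'_t,F_t(x'_t))$ and $\xi_t=\phi(x'_t,F_t(x'_t))-z$. Define

$$
U_0=0,\qquad U_t=(1-\gamma_t)U_{t-1}+\gamma_tu_t,\qquad Y_t=U_t+\|w_t\|^2.
$$

Since $\gamma_1=1$ and $\gamma_t\prod_{t<t'\le k}(1-\gamma_{t'})=\omega_t$, we have $U_k=\sum_t\omega_tu_t$ and $w_k=\sum_t\omega_t\xi_t$.

Each $w_t+z$ lies in the unit ball, so $\|w_t\|\le2$ and $\|\xi_t-w_{t-1}\|\le2$. Expanding the square in (3.4) gives

$$
Y_t\le(1-\gamma_t)Y_{t-1}+\gamma_t\big(u_t+2\langle w_{t-1},\xi_t\rangle-\|w_{t-1}\|^2\big)+4\gamma_t^2.
$$

Given the past, the expression multiplying $\gamma_t$ in the middle term has mean $D_\mu(w_{t-1})\le D^*$. Therefore

$$
\mathbb EY_k\le D^*+4\sum_t\omega_t\gamma_t\le D^*+16/k. \tag{C.11}
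$$

On the other hand,

$$
Y_k=\sum_t\omega_t\big(u_t+2\langle w^*,\xi_t\rangle-\|w^*\|^2\big)+\|w_k-w^*\|^2.
$$

We have $f_{w^*}(x,F_t(x))\ge f_{w^*}(x,F_{w^*}(x))$ for all $x$, so each bracket has mean at least $D^*$. With (C.11), this gives $\mathbb E\|w_k-w^*\|^2\le16/k$.

Define the population averages

$$
\bar U=\sum_t\omega_t\int u(x,F_t(x))\,d\mu,\qquad\bar w=\sum_t\omega_t\int\phi(x,F_t(x))\,d\mu-z.
$$

Then $\mathbb E\bar U=\mathbb EU_k$. The difference $\bar w-w_k$ is a sum of martingale differences. It has mean zero and second moment at most $\sum_t\omega_t^2\le2/k$. Hence

$$
\mathbb E\|\bar w\|^2-\mathbb E\|w_k\|^2=2\,\mathbb E\langle w_k-w^*,\bar w-w_k\rangle+\mathbb E\|\bar w-w_k\|^2\le\frac{2\sqrt{32}+2}{k}.
$$

Together with (C.11),

$$
\mathbb E\big[\bar U+\|\bar w\|^2\big]\le D^*+30/k. \tag{C.12}
$$

*Step 3: the cells.* Condition also on $x'_1,\dots,x'_k$, and average over the indices drawn for the cells. Then $\int u(x,F(x))\,d\mu$ has mean $\bar U$, and $\int\phi(x,F(x))\,d\mu-z$ has mean $\bar w$. The indices are independent, so the variance of the latter is at most

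$$
\Sigma=\sum_{\text{cells}}\mu(\text{cell})^2.
$$

Thus $J(\mu,F)$ has conditional mean at most $\bar U+\|\bar w\|^2+\Sigma$.

Finally, average over $S$. The mean of $\Sigma$ is the probability that two further samples from $\mu$ fall in the same cell. Order all $k+2$ samples lexicographically, breaking ties at random. The resulting order is uniform, and two samples in the same cell are adjacent in it. So $\mathbb E\Sigma\le2/(k+2)$. Combining this with (C.10) and (C.12) proves the lemma. ∎

**Proof of Proposition 3.** Let $\varepsilon$ denote the right side of the claimed bound. Since $0\le J\le5$, we may assume $\tau\le N/10^4$. Take $k=\lceil\sqrt{N/\tau}\rceil$, so that $k/N+1/k\precsim\varepsilon$.

Condition on $\rho$, and fix $S$ with $|S|\le k$. By symmetrization [13, Section 3.1], each supremum in $\Xi(S)$ has mean at most $2/N$ times the expected Rademacher supremum over the sample points in the corresponding set. Proposition 2 bounds this by $O(\varepsilon)$. Also $\sum_{x\in S}\mathbb E\zeta\{x\}^2\le1/N$, so the other two terms have total mean at most $k/N+4/\sqrt N$. Thus $\mathbb E\Xi_k\precsim\varepsilon$.

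Changing one point of the first batch changes $\Xi_k$ by at most $32/N$. By Lemma 2(i), $\Xi_k\precsim\varepsilon$ with probability at least $1-e^{-\tau}$.

Now condition on $(\rho,B,F^0,\widehat\mu_1)$. The blocks of size $2k$ give

$$
n_k=\lfloor N/(2k)\rfloor\ge\sqrt{N\tau}/8
$$

i.i.d. candidates. Let $\bar J\le5$ be the mean of $J(\mu,\rho,F,B)$ over such a candidate $F$. Put $\eta=6\tau/n_k\le48\sqrt{\tau/N}\le1$. By Markov's inequality, a candidate has value above $\bar J+\eta$ with probability at most $5/(5+\eta)\le e^{-\eta/6}$. So with probability at least $1-e^{-\tau}$, some candidate has value at most $\bar J+\eta$. By Lemma 1 and the bound on $\Xi_k$,

$$
\bar J+\eta\le J(\widehat\mu_1,\rho,F^0,B)+O(\varepsilon).
$$

There are at most $N^2$ candidates over all block sizes, and they are independent of the third batch. Apply Proposition 1 to each of them with $\tau+2\log N$ in place of $\tau$. With probability at least $1-e^{-\tau}$, all their values under $\widehat\mu_3$ are within $O(\varepsilon)$ of their values under $\mu$. The selected candidate is then within $O(\varepsilon)$ of the best one. ∎

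### C.2 Auxiliary Lemmas

**Lemma 2** (standard facts; see [9] for (i) and (ii), [10] for (iii) and (iv), and [16, Theorem 17.41] for (v)).

*(i) Suppose a function of $N$ independent variables changes by at most $c/N$ when one variable changes. Then it exceeds its mean by more than $c\sqrt{\tau/(2N)}$ with probability at most $e^{-\tau}$.*

*(ii) For functions $g_1,\dots,g_K$ bounded by $c$ in absolute value, and the empirical measure $\widehat\mu$ of $N$ samples from $\mu$,*

$$
\mathbb E\max_{i\le K}\Big|\int g_i\,d(\widehat\mu-\mu)\Big|\le c\sqrt{2\log(2K)/N}.
$$

*(iii) (Pinsker) Probability vectors satisfy $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$. Consequently, for independent uniform signs and any $G$,*

$$
\sum_i\|\mathbb E[\epsilon_i\mid G]\|_2^2\le2\sum_iI(\epsilon_i;G)\le2I(\epsilon;G).
$$

*(iv) (Fano) If $A$ is uniform on $K\ge2$ values, every guess of $A$ from $X$ fails with probability at least $1-(I(A;X)+\log2)/\log K$.*

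*(v) Any two non-atomic probability measures on standard Borel spaces are related by a measure-preserving Borel bijection with Borel inverse.*
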